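# What Overlapping Aggregates Can Prove Efficiently: Tight Limits for Ranker Comparisons with Fixed Designs and Bounded Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A merchant can help an evaluator compare two recommenders by publishing how many users bought each item. Xu, Wang and Zhou showed that counts for disjoint user segments give sharp bounds on the performance difference through a transportation problem. We ask how far this extends to overlapping groups, assuming exact counts, one purchase per user, and a fixed overlap pattern. For Recall@$k$ with $k\ge2$, sharp bounds are computable in polynomial time when the pattern is equivalent to disjoint segments, and are NP-hard to approximate for every other pattern. When $k$ and purchase histories are bounded, a linear program still gives valid bounds. Each endpoint is off by at most $(1-1/k)^k$, and by less than $1/(e-1)$ times the sharp width, up to a term that vanishes as the cohort grows. We determine the optimal absolute and relative constants for every $k$, for both Recall and NDCG. Unless P = NP, neither can be improved across all fixed patterns in polynomial time. With unrestricted histories, two overlapping groups already rule out every nontrivial absolute guarantee.

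## I. Introduction

Suppose a merchant publishes item-level purchase counts once by age band and once by region. An evaluator knows what two rankers would recommend to each user, but not what each user bought. Every user appears in two of the published histograms. The evaluator wants to know whether these histograms together prove that one ranker is better.

Xu, Wang and Zhou [1] answered this question for a single segmentation. They optimize the metric difference over all assignments of purchases to users that agree with the counts. Their constraint matrix is totally unimodular, so a linear program (LP) returns the sharp interval. In their experiments, finer segments settled more comparisons and disclosed more about individuals. Overlapping groups are a natural intermediate release. Two segmentations published side by side prove at least as much as either one, and disclose no more than their cross-classification.

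Existing results do not tell the evaluator what overlap costs. Bounding the entries of a multiway table is hard when the number of groups grows [2], [3]. With a fixed number of groups, however, linear optimization over tables takes polynomial time, however large the catalog [4]. A ranker comparison is covered by neither result, because users in the same groups have different slates.

The difficulty is that overlap leaves each item a choice of where its buyers are. An LP can split these choices so that each user receives fractions of several recommended items. In an actual assignment, two of those items may be available only to the same user, who can buy just one. We show that this collision determines the best guarantee available in polynomial time.

We prove the following for exact counts and one purchase per user. A *design* is a fixed pattern of overlap.

- For every design, with bounded slates and histories, an LP gives a valid interval. Each endpoint lies within $\min\{\Delta,\kappa(U-L)\}+O(n^{-1/3})$ of the corresponding endpoint of the sharp interval $[L,U]$. The constants $\Delta$ and $\kappa$ depend only on the metric. For Recall@10 they are about $0.349$ and $0.535$ (Theorem 1).
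- Unless P = NP, the exact computation of [1] extends to no design that is not equivalent to a segmentation. This holds for Recall@$k$ with $k\ge2$ and NDCG@$k$ with $k\ge3$ (Theorem 2).
- Unless P = NP, neither $\Delta$ nor $\kappa$ can be lowered across all designs. Three segmentations suffice to force $\kappa$. For Recall, two suffice in the limit of large $k$ (Theorem 3).
- Some restriction on histories is necessary. Without one, it is NP-hard to tell whether $U$ is near $1$ or near $-1$ (Proposition 1).

## II. Setting and a Six-User Example

### A. A six-user example

Two groups of four users share two members. Each group bought items 1, 2, 3 and 4 once each. Ranker $A$ shows the slates below, and ranker $B$ shows each user the other two items.

| Users | Slates of $A$ |
|---|---|
| The two in both groups | $\{1,2\}$ and $\{3,4\}$ |
| The two in the first group only | $\{1,3\}$ and $\{2,4\}$ |
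| The two in the second group only | $\{1,4\}$ and $\{2,3\}$ |

Under Recall@2, each user contributes $+1$ or $-1$ to $A-B$. The users in the first row bought some pair of items, and each other row bought the complementary pair. This split of the four items matches the slates in exactly one row, where the two contributions cancel. The sharp interval for the sum is therefore $[-4,4]$.

The LP can instead give each user half of each item on its $A$ slate. This meets every count and has value $6$. If five further users are known to favor $B$, the counts prove that $B$ is better, but the LP abstains.

### B. Formal setting

We use the evaluation model of [1]. There are $n$ users and $m$ items. User $i$ has a history $H_i$ and one unobserved purchase $s_i\notin H_i$. Each ranker shows it $k$ distinct items outside $H_i$. Rank $p$ has weight $1$ for Recall@$k$ and weight $1/\log_2(p+1)$ for NDCG@$k$. Let $q_i(j)\in[-1,1]$ be the weight of item $j$ on the slate of $A$ minus its weight on the slate of $B$, with weight zero off a slate. The target is
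$$D=\frac1n\sum_i q_i(s_i).$$
Item $j$ is *active* for user $i$ if $q_i(j)\ne0$, and *excluded* by $i$ if $j\in H_i$. Users with known purchases only add a known term, so we omit them until Corollary 1.

**Designs.** A design is a matrix $M\in\{0,1\}^{T\times P}$ with distinct nonzero columns. Its rows are *groups* and its columns are *types*. User $i$ has a public type $\tau(i)$ and belongs to the groups marked in that column. The vector $\nu\in\mathbb Z_{\ge0}^P$ lists the number of users of each type. A design consists of $r$ *segmentations* if its groups split into $r$ partitions of the types. The design is fixed, while the users, their types, and the catalog are part of the input.

**Release.** For each item $j$, the release gives the vector $c_j\in\mathbb Z^T_{\ge0}$ of its buyers per group. A *table* for $j$ is a possible vector of its buyers per type, that is, an element of
$$\Phi_j=\{y\in\mathbb Z_{\ge0}^P: My=c_j\}.$$
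For $z\in\mathbb R^n$, let $y(z)\in\mathbb R^P$ be the vector of its sums over types.

**Sharp and valid bounds.** An *assignment* gives each user one item. A *completion* is an assignment that respects the histories and all counts. Inputs are promised to have a completion. The least and greatest values of $D$ over completions are $L$ and $U$. A procedure is *valid* if its interval always contains $[L,U]$. For NDCG, whose weights are irrational, computation is to any prescribed precision.

**Two constants.** A *profile* $v=(v_1,\dots,v_d)$ lists positive contributions that a single user can have at $d$ distinct items, so $d\le k$. Take $x\ge0$ with $\sum_px_p\le1$, and let $\xi_p$ be independent Bernoulli variables with means $x_p$. Put
$$a(v,x)=\sum_pv_px_p,\qquad b(v,x)=\mathbb E\max_pv_p\xi_p .$$
These are the user's expected credits when offers of the items never collide and when they are independent. Define
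$$\Delta=\sup_{v,x}\,(a-b),\qquad \kappa=\sup_{v,\;x\ne0}\frac{a-b}{b}.$$

For Recall@$k$ we have $b\ge\phi(a)=1-(1-a/k)^k$, with equality for $k$ equal probabilities. Both $a-\phi(a)$ and $a/\phi(a)$ are nondecreasing on $(0,1]$, so
$$\Delta=\Bigl(1-\frac1k\Bigr)^k,\qquad \kappa=\frac{\Delta}{1-\Delta}<\frac1{e-1}.$$
Integrating over the level sets of $v$ shows that the NDCG constants are no larger. For NDCG@10, equal probabilities on the top three ranks give $\Delta>0.16$, and equal probabilities on all ten give $\kappa>0.36$.

## III. Valid Bounds from Overlapping Counts

This section defines the LP and bounds its error. The proof rounds items independently and then repairs the result. The repair is the delicate step, since the sharp interval is defined by assignments that meet every count and every history exactly.

### A. The linear program

Let $K_j$ be the convex hull of the vectors $z\in\{0,1\}^n$ with $y(z)\in\Phi_j$. Write $x_j=(x_{ij})_i$, and let
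$$Q=\Bigl\{x:\ x_j\in K_j\ \ \forall j,\quad \textstyle\sum_jx_{ij}=1\ \ \forall i,\quad x_{ij}=0\ \text{ for } j\in H_i\Bigr\}.$$
Let $\hat L$ and $\hat U$ be the minimum and maximum of $\frac1n\sum_{i,j}q_i(j)x_{ij}$ over $Q$. Every completion lies in $Q$, so $[\hat L,\hat U]$ is valid.

The LP has polynomial size for a fixed design. Indeed, $|\Phi_j|\le(n+1)^P$, and $K_j$ consists of the sums $\sum_{y\in\Phi_j}z^y$ with $0\le z^y_i\le\lambda_y$ and $y(z^y)=\lambda_yy$, where $\lambda$ is a probability vector.

For two segmentations, the group–user incidence matrix is totally unimodular. Then $K_j$ is described by $0\le z\le1$ and the counts alone, so $Q$ is the program of [1] with the rows of the second segmentation appended.

### B. Repairing an almost feasible assignment

We use a standard consequence of the finiteness of Graver bases.

**Lemma 1 (Short zero sums).** *For each finite $\Gamma\subset\mathbb Z^d$ there is an integer $r$ with the following property. Every finite multiset from $\Gamma$ with sum $\sigma$ splits into nonempty zero-sum parts of size at most $r$ and a remainder of size at most $r\|\sigma\|_1$.*

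*Proof.* Add $\|\sigma\|_1$ signed unit vectors to make the sum zero, and split the result into minimal nonempty zero-sum parts. The multiplicity vectors of all such minimal multisets form an antichain, which is finite by Dickson's lemma. Let $r$ bound their sizes. The parts containing an added vector supply the remainder. ∎

The *defect* of an assignment $s'$ is the number of users given an excluded item plus $\sum_j\|My'_j-c_j\|_1$, where $y'_j$ counts the users of each type assigned to $j$.

**Lemma 2 (Repair).** *Fix $M$ and $h$, and suppose all $|H_i|\le h$. There is a constant $C_0=C_0(M,h)\ge1$ such that every assignment with defect $\beta$ differs from some completion on at most $C_0(\beta+1)$ users.*

*Proof.* Assume $h\ge1$. Let $s$ be a completion nearest to the given assignment $s'$, and let $N$ be the set of users on which they differ. We say that user $i$ *holds* $s_i$.

Let $r_1$ be the constant of Lemma 1 for the columns of $M$ and their negatives. Let $r_2$ be the constant for the vectors in $\mathbb Z^{P(4h+1)}$ of $\ell_1$ norm at most $r_1$. Put $r=r_1r_2$ and $R=2r$.

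*Classes.* A *pool* for a type is a set of $4hR$ users of that type in $N$, no more than $R$ of whom hold any one item. We choose a set of *tracked* items for each type.

- If the type has a pool, fix one and track the items excluded by more than half of its members. There are fewer than $2h$ such items.
- Otherwise, let $n_j$ count the users of the type in $N$ who hold $j$. Then $\sum_j\min(n_j,R)<4hR$. Track the fewer than $4h$ items with $n_j\ge R$. Call the fewer than $4hR$ users who hold other items *exceptional*.

The *class* of a user in $N$ records its type and either the tracked item it holds or the symbol "untracked". There are at most $P(4h+1)$ classes.

*Moves.* Each $i\in N$ places an in-token at item $s'_i$ and an out-token at item $s_i$. The in-token carries column $\tau(i)$ of $M$, and the out-token carries its negative. The tokens at $j$ sum to $My'_j-c_j$. Applying Lemma 1 at each item, we arrange all but $r_1\beta$ tokens into zero-sum *bundles* of size at most $r_1$.

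The *signature* of a bundle counts its in-tokens minus its out-tokens in each class. A user's two tokens have the same class, so the sum of all signatures has norm at most $r_1\beta$. By Lemma 1 again, all but $r_1r_2\beta$ bundles can be arranged into *moves*, each with zero total signature and at most $r$ tokens.

Consider a move. Let $I$ and $O$ be the sets of users whose in-tokens and out-tokens, respectively, it contains. These sets are nonempty and have equally many users in each class. We claim that some $i\in I$ is exceptional or has $s'_i\in H_i$.

*Applying a move.* Suppose not. Pair $O\setminus I$ with $I\setminus O$ within classes. Give every $i\in I$ the item $s'_i$, and give every user in $O\setminus I$ the item held by its partner. Type by type, this removes the purchases marked by the out-tokens and adds those marked by the in-tokens. Each bundle sums to zero, so all counts still hold.

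A history can now be violated only when some $i\in O\setminus I$ receives an untracked item $j$, since a user in a tracked class keeps its item. The partner of $i$ is not exceptional, so their type has a pool. At least $2hR$ pool members do not exclude $j$, and at most $hR$ hold an item of $H_i$. Hence at least $R=2r$ members can trade with $i$. At most $r$ of them lie in $I\cup O$, and fewer than $r$ have been used in earlier trades. We can therefore make a separate trade for every such $i$. Trades within a type preserve the counts.

The result is a completion that equals $s$ outside $N$ and agrees with $s'$ on $I$. This contradicts the choice of $s$ and proves the claim.

Each user has one in-token, so there are at most $\beta+4hRP$ moves. Counting tokens gives
$$2|N|\le r(\beta+4hRP)+(r_1+r_1^2r_2)\beta .\qquad∎$$

### C. Rounding one item

The next lemma makes the table of one item integral while changing its column by only a bounded amount.

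**Lemma 3 (Local rounding).** *There is $\gamma=\gamma(M)$ such that every $z\in K_j$ is the mean of a random vector $X\in[0,1]^n$ with $y(X)\in\Phi_j$, any two of whose values are within $\ell_1$ distance $\gamma$.*

*Proof.* Write $z=\sum_{y\in\Phi_j,\,y\le\nu}\lambda_yX^y$, where $\lambda$ is a probability vector, $X^y\in[0,1]^n$ and $y(X^y)=y$. These representations form a nonempty compact set. Choose one that minimizes $\sum_y\lambda_y\|y\|_2^2$ and, subject to that, $\sum_y\lambda_y\|X^y\|_2^2$. Let $X=X^y$ with probability $\lambda_y$.

Take $y,y'$ of positive weight and put $f=y'-y$. Since $Mf=0$, Lemma 1 writes $f$ as a sum of integer vectors $\omega$ with $M\omega=0$ and $\|\omega\|_1\le r_1$, each agreeing in sign with $f$.

Suppose $|f_\tau|>r_1$ for some $\tau$. Then one summand has $\omega\cdot(f-\omega)>0$. Define
$$u_i=\frac{\omega_{\tau(i)}}{f_{\tau(i)}}\bigl(X^{y'}_i-X^y_i\bigr),$$
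with $0/0=0$. The vectors $X^y+u$ and $X^{y'}-u$ lie in $[0,1]^n$ and have type sums $y+\omega$ and $y'-\omega$, both in $\Phi_j$. Shift equal weight from $X^y$ and $X^{y'}$ to these vectors, averaging any vectors with the same type sums. The first objective falls by $2\,\omega\cdot(f-\omega)$ per unit of weight, a contradiction. Thus $\|f\|_1\le Pr_1$.

Now suppose users $i,i'$ of one type have $X^y_i>X^{y'}_i$ and $X^y_{i'}<X^{y'}_{i'}$. Move $\varepsilon/\lambda_y$ from $i$ to $i'$ in $X^y$, and move $\varepsilon/\lambda_{y'}$ in the opposite direction in $X^{y'}$. For small $\varepsilon>0$ this is another representation with the same first objective and a smaller second one. So $X^{y'}-X^y$ does not change sign within a type, and
$$\|X^{y'}-X^y\|_1=\|f\|_1\le Pr_1=:\gamma.\qquad∎$$

### D. The guarantee

**Theorem 1 (Error of the linear program).** *Fix a design $M$, the metric Recall@$k$ or NDCG@$k$, and a bound $h$ on history lengths. Then*
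$$\max\{\hat U-U,\ L-\hat L\}\le\min\{\Delta,\ \kappa\,(U-L)\}+Cn^{-1/3},$$
*where $C$ depends only on $M$, $k$ and $h$.*

*Proof.* Call an item *common* if at least $\theta=n^{2/3}$ users have it active or excluded, and *rare* otherwise. There are $m_0\le(2k+h)n^{1/3}$ common items.

Fix $x\in Q$. Let $J_i$ be the set of rare items with $q_i(j)>0$. Let $a_i$ and $b_i$ be the values of $a$ and $b$ for the profile $(q_i(j))_{j\in J_i}$ and probabilities $(x_{ij})_{j\in J_i}$, both zero if $J_i$ is empty. Put $F=\sum_i\sum_{j\text{ common}}q_i(j)x_{ij}$. We first prove
$$nU\ \ge\ F+\sum_ib_i-O(n^{2/3}).\tag{1}$$

*Step 1: independent offers.* Apply Lemma 3 independently to the columns $x_j$, obtaining vectors $X_j$ and tables $Y_j=y(X_j)$. At most $n$ items have nonzero counts, and the other columns are zero.

Define a matrix $Z$ as follows. User $i$ takes the items of $J_i$ in decreasing order of $q_i(j)$, up to $X_{ij}$ of each, until it has the amount $\mu_i=\min\{1,\sum_{j\in J_i}X_{ij}\}$. Of each common item it takes
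$$Z_{ij}=x_{ij}\,\frac{1-\mu_i}{1-\mathbb E\mu_i},$$
read as zero if $\mathbb E\mu_i=1$. All other entries are zero. Since $\mathbb E\mu_i\le\sum_{j\in J_i}x_{ij}$, we have
$$\sum_{j\text{ common}}x_{ij}\le1-\mathbb E\mu_i.\tag{2}$$
Hence each row of $Z$ sums to at most one. Also, $Z$ vanishes on excluded pairs, and the common items contribute $F$ in expectation.

The rare items give user $i$ the value
$$\int_0^1\min\Bigl\{1,\sum_{j\in J_i:\,q_i(j)>u}X_{ij}\Bigr\}du\ \ge\ \int_0^1\Bigl(1-\prod_{j\in J_i:\,q_i(j)>u}(1-X_{ij})\Bigr)du .$$
By independence, the right side has mean $b_i$. Writing $q\cdot Z=\sum_{i,j}q_i(j)Z_{ij}$, we obtain $\mathbb E[q\cdot Z]\ge F+\sum_ib_i$.

*Step 2: small discrepancies.* Rare items satisfy $y(Z_j)\le Y_j$. Put
$$E_1=\sum_{j\text{ common}}\|y(Z_j)-Y_j\|_1,\qquad E_2=\Bigl\|\sum_jY_j-\nu\Bigr\|_1.$$
The tables are independent, each lies within $\gamma$ of its mean, and their means sum to $\nu$. Thus $\mathbb EE_2\le\gamma\sqrt{Pn}$.

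The vector $(y(Z_j))_{j\text{ common}}$ has $Pm_0$ coordinates and mean $(y(x_j))_{j\text{ common}}$. By (2), resampling one column of $X$ changes it by at most $\gamma$ in $\ell_1$. The Efron–Stein inequality therefore bounds the sum of its coordinate variances by $\gamma^2n$. By Cauchy–Schwarz,
$$\mathbb EE_1\le\gamma\sqrt{Pm_0n}+\gamma m_0=O(n^{2/3}).$$

*Step 3: an integral assignment.* Add or remove a total of $E_2$ units to turn the $Y_j$ into nonnegative integer vectors $Y^*_j$ with sum $\nu$. Within each item and type, scale $Z$ down wherever its sum exceeds $Y^*$. The mass removed and the unfilled capacity of common items together total at most $E_1+E_2$.

In each type, the unfilled user amounts $u_i\le1$ and unfilled item amounts $w_j$ have the same total $W$. If $W>0$, add $u_iw_j/W$ to entry $(i,j)$. This gives a fractional assignment with type sums $Y^*$. In each type, the added mass on pairs where a rare item is active or excluded is at most $\sum_jw_j\theta/W\le\theta$.

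Let $\tilde q$ equal $q$ except on excluded pairs, where it equals $-2C_0$. The fractional assignment has $\tilde q$-value at least
$$q\cdot Z-2C_0(E_1+E_2+P\theta).$$
With the type sums fixed, the fractional assignments form a transportation polytope with integral vertices. So some assignment $s'$ with type sums $Y^*$ has at least this $\tilde q$-value.

*Step 4: repair.* Suppose $s'$ violates $\beta_0$ histories. Its defect is at most $\beta_0+TE_2$. Lemma 2 turns it into a completion and lowers its $q$-value by at most $2C_0(\beta_0+TE_2+1)$. Since $q$ vanishes on excluded pairs, the term $2C_0\beta_0$ has already been subtracted in $\tilde q$. Therefore
$$nU\ge q\cdot Z-2C_0\bigl(E_1+(T+1)E_2+P\theta+1\bigr).$$
Taking expectations proves (1).

*Step 5: the endpoints.* Choose $x$ attaining $\hat U$. Then $n\hat U\le F+\sum_ia_i$, so (1) gives
$$n(\hat U-U)\le\sum_i(a_i-b_i)+O(n^{2/3})\le\min\Bigl\{n\Delta,\ \kappa\sum_ib_i\Bigr\}+O(n^{2/3}).$$
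Now apply (1) to the same $x$ with the rankers exchanged, and drop the nonnegative sum. This gives $nL\le F+O(n^{2/3})$. Together with (1), it yields $\sum_ib_i\le n(U-L)+O(n^{2/3})$, which proves the bound for $\hat U$. Exchanging the rankers proves it for $\hat L$. ∎

For $k=1$ both constants are zero, so the LP is asymptotically sharp under these assumptions.

## IV. Limits on Polynomial-Time Procedures

We first show that every design not equivalent to a segmentation forces some error. We then match both constants of Theorem 1. These results hold with empty histories. The last subsection treats long histories.

### A. A common encoding

A *gadget* consists of items with count vectors $c_j$, a set of *test users*, and type sizes $\nu$ large enough to include them. Each test user has a type and lists distinct items with values that form a profile. No item is listed by two test users of the same type.

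A *selection* chooses tables $y_j\in\Phi_j$ with $\sum_jy_j\le\nu$. Test user $i$ earns the largest value among its listed items with $y_{j,\tau(i)}\ge1$, or zero if there is none. The value of the selection is the total earned.

**Lemma 4 (Encoding).** *A gadget that has a selection yields, in polynomial time, an instance with $n=\|\nu\|_1$ users and empty histories in which $L\ge0$ and $nU$ is the largest value of a selection.*

*Proof.* Give each test user slates that realize its profile, using items with zero counts in all unlisted positions. Bring the types up to size $\nu$ with *neutral* users, whose two slates are equal. Add one filler item, on no slate, with counts $M\nu-\sum_jc_j$. No purchased item has a negative contribution, so $L\ge0$.

The tables of any completion form a selection of value at least $nD$. Conversely, given a selection, assign each test user its best available listed item. No two users of one type ask for the same item. Distribute the remaining units, and the filler table $\nu-\sum_jy_j$, among the remaining users of the appropriate types. This is a completion worth at least the selection. ∎

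### B. Which designs allow sharp bounds

**Theorem 2 (Dichotomy).** *Fix a design $M$, and use Recall@$k$ with $k\ge2$ or NDCG@$k$ with $k\ge3$. If the columns of $M$ are linearly independent, $L$ and $U$ are computable in polynomial time. Otherwise there is $\eta>0$ such that approximating $U$ within $\eta$ is NP-hard, even with empty histories.*

*Proof.* With independent columns, the counts determine every table. The release is then equivalent to the segmentation by types, and [1, Theorem 1] applies.

Otherwise take a nonzero integer vector $\omega\in\ker M$ with minimal support and coprime entries. The columns are distinct nonzero binary vectors, so $\omega$ has both signs and at least three nonzero entries. After a possible sign change, there are distinct types with $\omega_{\tau_0}>0$ and $\omega_{\tau_1},\omega_{\tau_2}<0$.

Write $\omega=\omega^+-\omega^-$, and give every item the counts $M\omega^+$. By minimality, the only tables supported within the support of $\omega$ are $\omega^+$ and $\omega^-$. Call them *on* and *off*. Besides the test users below, include $|\omega_\tau|$ users of type $\tau$ for each item. The selections are then exactly the choices of on or off for every item.

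Max-2SAT with at most three occurrences per variable is NP-hard to approximate within some constant factor [5]. After repeatedly satisfying and removing pure literals, each literal occurs at most twice. For each variable create items $j_1,j_2,j_3,j_4$. Assign its positive occurrences to distinct items among $j_1,j_3$, and its negative occurrences to distinct items among $j_2,j_4$. Create these test users:

- for each clause, a user of type $\tau_0$ listing the items of its literals;
- for each variable, two *guards* of type $\tau_1$ listing $\{j_1,j_2\}$ and $\{j_3,j_4\}$, and two of type $\tau_2$ listing $\{j_2,j_3\}$ and $\{j_4,j_1\}$.

All listed items have the same value $v_0$. For Recall take $v_0=1$. For NDCG take $v_0=1/2$: ranker $A$ places the two items at ranks 1 and 3, and $B$ places the first at rank 3 and omits the second.

If both items of a guard are on, switching one off gains that guard and loses at most one clause. So some optimal selection satisfies every guard. Its on items never represent both signs of a variable. Conversely, every truth assignment gives a selection that satisfies all guards. Hence
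$$nU=v_0\,(4\cdot\#\text{variables}+\mathrm{OPT}),$$
where OPT is the largest number of simultaneously satisfiable clauses. The cohort size is linear in the number of clauses, and OPT is at least half that number. Approximating $U$ within a small enough constant is therefore NP-hard. ∎

The hard case includes the two groups of Section II-A and two crossed binary attributes.

### C. Both constants are optimal

We use Label Cover in the following form [6], [7]. An instance is a simple biregular bipartite graph with left alphabet $\Sigma$, right alphabet $\Sigma'$, and a map $\pi_{ju}:\Sigma\to\Sigma'$ on each edge $(j,u)$. A labeling satisfies an edge if the map sends the left label to the right label. For every $\delta>0$, it is NP-hard to distinguish YES instances, where all edges can be satisfied, from NO instances, where at most a $\delta$ fraction can. The alphabets and degrees are constants, and the right degree can be taken above any prescribed constant. This follows from parallel repetition of 3SAT-5.

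**Theorem 3 (Matching lower bounds).** *Assume P $\ne$ NP and let $\eta>0$. In each case below there is a fixed design for which no valid polynomial-time procedure guarantees the stated bound on its upper endpoint $\tilde U$, even with empty histories.*

*(a) For either metric and any $k\ge2$: $\ \tilde U-U\le\Delta-\eta+o(1)$.*

*(b) For either metric and any $k\ge2$, with three segmentations: $\ \tilde U-U\le(\kappa-\eta)(U-L)+o(1)$.*

*(c) For Recall@$k$ with $k$ sufficiently large in terms of $\eta$, with two segmentations: $\ \tilde U-U\le\bigl(\frac1{e-1}-\eta\bigr)(U-L)+o(1)$.*

*Here $o(1)$ is any function of $n$ that tends to zero.*

*Proof.* We may assume $\eta$ is small. The test users come from a weighted form of Feige's partition systems [6]. The three parts differ in how a fixed design expresses the labels.

*Test users.* Fix a profile $v$ of length $d$ and rational probabilities $x$. Write $a=a(v,x)$ and $b=b(v,x)$. Choose an integer $S$ and disjoint blocks $I_1,\dots,I_d\subseteq[S]$ with $|I_p|=x_pS$.

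Take a Label Cover instance with $n_0$ left vertices and right degree at least $d$. Create a test user for each right vertex $u$, each ordered tuple $(j_1,\dots,j_d)$ of distinct neighbors of $u$, and each function $z:\Sigma'\to[S]$. Their number $t$ is polynomial and at least $n_0S$. Say that the pair $(j_p,\ell)$ *reaches* this user if $z(\pi_{j_pu}(\ell))\in I_p$. Under a labeling $\ell(\cdot)$ of the left vertices, the user earns the largest $v_p$ for which $(j_p,\ell(j_p))$ reaches it.

In a YES instance, a satisfying labeling makes all projections at $u$ equal. Each user is reached at most once, and the total earned is $at$.

In a NO instance, under any left labeling, two random distinct neighbors of a random $u$ have equal projected labels with probability at most $\delta$. Otherwise, labeling each $u$ by the projection from a random neighbor would satisfy more than a $\delta$ fraction of edges in expectation. When the $d$ projections are distinct, the $d$ reaching events are independent over $z$, with probabilities $x_p$. So the total earned is at most $(b+d^2\delta)t$.

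Each left vertex lies in the tuples of a bounded number of test users. Greedy coloring therefore uses a constant number $P_0$ of colors to give distinct colors to users whose tuples intersect. Let $f_{j\ell}\in\{0,1\}^{P_0}$ mark the colors of the users reached by $(j,\ell)$. The *menu* of $j$ is $\mathcal O_j=\{f_{j\ell}:\ell\in\Sigma\}\cup\{0\}$.

*Part (a).* The design has one type for each color $\chi$. It also has one *selector* type $(\mathcal O,f)$ for each nonempty $\mathcal O\subseteq\{0,1\}^{P_0}$ and each $f\in\mathcal O$. The groups are:

- for each $\mathcal O$, all selectors $(\mathcal O,f)$;
- for each color $\chi$, the type $\chi$ together with all selectors $(\mathcal O,f)$ that have $f_\chi=0$.

This design depends only on $P_0$. The items are the left vertices, and a test user has its color as its type and lists $j_p$ with value $v_p$. Item $j$ has count one in the group of $\mathcal O_j$ and in every color group, and count zero elsewhere. A table for $j$ must choose exactly one selector $(\mathcal O_j,f)$, and the color groups then force $y_\chi=f_\chi$. Thus the tables of $j$ correspond to its menu, and no selection is worth more than the best labeling.

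The color types contain only test users. Selector type $(\mathcal O,f)$ contains one neutral user for each item with menu $\mathcal O$. Choosing $0$ for every item is a selection. So is a satisfying labeling, because it reaches each test user at most once. Lemma 4 now gives
$$\text{YES: } U\ge a\,\frac tn,\qquad\quad \text{NO: } 0\le L\le U\le(b+d^2\delta)\,\frac tn.\tag{3}$$

There are at most $n_0(|\Sigma|+1)$ neutral users, so $t/n\ge1-\delta$ when $S$ is large. Choose $(v,x)$ with $a-b$ close to $\Delta$, then $\delta$ small, then $S$ large. The gap in (3) exceeds $\Delta-\eta/2$. A valid procedure with the stated guarantee would therefore distinguish the two cases on all large instances.

*Part (b).* We convert the design $M$ of part (a), with $T$ groups and $P$ types, into three segmentations. Replace each type $\tau$ by types $\tau^1,\dots,\tau^{2T}$, with superscripts read cyclically. For $g=1,\dots,T$:

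- the first segmentation has the segments $\{\tau^{2g-1},\tau^{2g}\}$;
- the second has the segments $\{\tau^{2g},\tau^{2g+1}\}$;
- the third has the segments $\{\tau^{2g}:M_{g\tau}=1\}$, and one last segment with all remaining types.

Item $j$ has count one in every segment of the first two segmentations. In the third it has its old counts $c_{j,g}$, and the count $PT-\sum_gc_{j,g}$ in the last segment. The first two segmentations force a common value $y_\tau\in\{0,1\}$ on the even copies of $\tau$ and the value $1-y_\tau$ on the odd copies. The third then says exactly that $My=c_j$. The old tables were all binary, so the new tables correspond to them.

Put the test users of color $\chi$ in type $\chi^2$, and add $n_0$ neutral users to every type. Every choice of tables is now a selection, and (3) holds with $t/n$ bounded below by a positive constant. Choose $(v,x)$ and then $\delta$ so that
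$$(1+\kappa-\eta)(b+d^2\delta)<a.$$
In a NO instance, $L\ge0$ and the stated guarantee give $\tilde U\le(1+\kappa-\eta)U+o(1)<at/n$ for large $n$. In a YES instance, validity gives $\tilde U\ge at/n$.

*Part (c).* Use the same test users and coloring with a large constant $d$, $S=d$ and $x_p=1/d$. The items are now the pairs $(j,\ell)$. A test user lists, with value one, every pair that reaches it. This is a Recall profile whenever $k\ge d|\Sigma|$.

A simple bipartite graph defines two segmentations, with edges as types and vertices as segments. Start with disjoint edges $0,1,\dots,P_0$, called *ports*. For every set $J$ of ports containing $0$, join the ports of $J$ into a cycle. To do so, run a path of length three, through two new vertices, from the right end of each port to the left end of the next. Each such cycle is an induced subgraph. Of its two perfect matchings, one contains all its ports and the other contains none.

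Test users of color $\chi$ have port $\chi$ as their type. Item $(j,\ell)$ has count one at the vertices of the cycle for $J=\{0\}\cup\operatorname{supp}f_{j\ell}$, and zero elsewhere. Its tables are the two matchings. Call the item *on* if it uses the ports. Give port $0$ exactly $n_0$ users, and add one neutral user per item to every other type. The selections are then exactly the ways to switch on at most $n_0$ items, and $n=O(t)$.

In a YES instance, $nU=t$. In a NO instance, fix a selection and let $\Lambda_j$ be the set of labels that are on at $j$. Draw a random tuple. Each $j_p$ is uniform by biregularity, so $\mathbb E|\Lambda_{j_p}|\le1$. For any $\lambda\ge1$, some set in the tuple has more than $\lambda$ labels with probability at most $d/\lambda$. Choosing a random label from each nonempty set shows that two positions with sets of size at most $\lambda$ share a projected label with probability at most $\lambda^2\delta$.

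Outside these events, the user is unreached with probability at least $(1-1/d)^{\sum_p|\Lambda_{j_p}|}$ over $z$. Jensen's inequality now gives
$$nU/t\le1-(1-1/d)^d+d/\lambda+d^2\lambda^2\delta .$$
Choosing $d$, $\lambda$ and $\delta$ in that order brings the right side arbitrarily close to $1-1/e$. Since $1/(1-1/e)=1+1/(e-1)$, the argument ending part (b) applies. ∎

The lost precision can be the difference between a decision and an abstention.

**Corollary 1 (Provable comparisons that are missed).** *Fix either metric with $k\ge2$, let $0<\eta<\Delta/2$, and suppose the purchases of half the cohort are known. For every fixed design and history bound, the LP proves that $B$ is better on all sufficiently large instances with $U\le-\Delta/2-\eta$. Unless P = NP, there is a design for which no valid polynomial-time procedure does so on all sufficiently large instances with $U\le-\Delta/2+\eta$.*

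*Proof.* Known purchases contribute no error, so the first claim follows from Theorem 1. For the second, add $n$ users with known purchases to the instance of Theorem 3(a). Let $\lfloor at\rfloor$ of them contribute $-1$ and the others zero. By (3), a YES instance has $U\ge0$. With the parameters chosen as in that proof, a large NO instance has $U\le-\Delta/2+\eta$. ∎

For Recall@10, the counts can thus establish a difference of $0.17$ while an efficient valid procedure abstains.

### D. Long histories

**Proposition 1 (No nontrivial absolute guarantee).** *Use Recall@1, two overlapping groups, and unrestricted histories. For every $\eta\in(0,1)$, it is NP-hard to distinguish $U\ge1-\eta$ from $U\le-1+\eta$.*

*Proof.* We adapt the reduction to three-dimensional matching in [8]. Type 0 lies in both groups, and types 1 and 2 lie in one each. Every item has counts $(1,1)$. It is either *off*, with one buyer of type 0, or *on*, with one buyer of each other type. Histories let us prescribe the set of items each user may buy.

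Given a 3SAT formula, add the negation of a new variable $z$ to every clause. For each variable, form a cycle with two consecutive items per occurrence. Each edge of the cycle is a user who may buy only its endpoints, with types 0 and 1 alternating. These users force on and off to alternate around the cycle. The two possible patterns represent the two truth values.

For each clause, add a type-2 user who may buy one item per literal, namely the item of that occurrence that is on when the literal is true. Add further type-2 users, who may buy any item created so far, until there is one type-2 user per occurrence. A truth assignment extends to a completion exactly when it satisfies every clause. Hence $z$ can always be false, and it can be true exactly when the original formula is satisfiable.

Insert $2N$ new consecutive items into the cycle of $z$, extending its alternating edge users. Split the new items into $N$ adjacent pairs, and add a type-2 user restricted to each pair. At least $3N$ users now buy one item when $z$ is true and another when it is false. Let $A$ show the first item and $B$ the second, and make all other users neutral. Their number does not depend on $N$. Taking $N$ to be a large enough multiple of the formula size gives $D\ge1-\eta$ when $z$ is true and $D\le-1+\eta$ when it is false. ∎

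## V. Related Work

**Bounds from aggregates.** The evaluation model and the transportation formulation are due to Xu, Wang and Zhou [1], who treat one segmentation at a time. Irving and Jerrum [2] and De Loera and Onn [3] proved hardness for three-way tables with given margins when at least two dimensions grow. Hoşten and Sturmfels [9] studied the gap between linear and integer bounds on a table entry. Other sharp bounds from marginal information are also hard to compute, including multimarginal transport values [10] and bounds on the probability of a union [11]. Our lower bounds keep the number of histograms constant and match an algorithm.

**Tables with one long dimension.** For a fixed design, the item tables are the feasible points of an $n$-fold integer program. Such programs are tractable for linear and separable convex minimization [4], [12]. The assignment objective here is not separable, and Theorem 2 shows that this changes the complexity. The two levels of zero-sum decomposition in Lemma 2 follow the Graver complexity argument of Santos and Sturmfels [13]. The classes and pools extend that argument to users with individual exclusions.

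**Coverage and assignment.** The ratio $1-(1-1/k)^k$ is classical for coverage problems [14]. Independent rounding of a configuration LP is the method of Fleischer et al. for separable assignment [15], and $1+\kappa$ is a correlation gap in the sense of Agrawal et al. [16]. In those problems unused offers can be discarded. Here every purchase must be assigned, contributions can be negative, and all counts must hold exactly, which is why Theorem 1 needs Lemmas 2 and 3. The partition systems in Theorem 3 and the counting argument in part (c) are Feige's [6]. Our addition is to realize them with a fixed release design and with the rank weights of the metric.

## VI. Discussion

**Choosing a release.** For the metrics in Theorem 2, a rank computation tells the merchant whether a design admits efficient sharp bounds on all inputs. If it does not, the LP is still valid. With two fixed segmentations and bounded histories, an evaluator needs only to add rows to the program of [1] to obtain the guarantee of Theorem 1.

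**Scope.** The results concern worst-case instances, and we make no claim about typical errors on real cohorts. The constant $C$ in Theorem 1 can be very large, although the validity of the LP does not depend on it. The designs in Theorem 3 grow as $\eta$ shrinks, so a particular small design may allow smaller constants. We do not determine the optimal constant for each design, or for two segmentations at a fixed $k$. Noisy counts and several purchases per user are not treated.

## VII. Conclusion

For Recall@$k$ with $k\ge2$ and NDCG@$k$ with $k\ge3$, efficient sharp comparison from exact item counts ends at disjoint segments, unless P = NP. For other fixed designs and bounded histories, a linear program gives valid bounds whose asymptotic error is governed by collisions among the recommended items of one user. No polynomial-time procedure improves either of its constants across all such designs, unless P = NP.
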